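# Domain adaptation under unknown structural causal models

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised domain adaptation (DA) seeks a good predictor for a target environment from labeled source data and unlabeled target data. Causal analyses suggest that the right method depends on the causal direction and on the location of the interventions, and it has remained open how much causal information DA requires. We answer this question for classification under nonparametric structural causal models with continuous covariates, no hidden variables and generic mechanisms. The acyclic graph and the set of intervened variables are arbitrary. First, we read off from the graph a set of *key nodes*, and prove that the target distribution is identifiable if and only if at least one key node is not intervened on. Second, we show that knowledge of the graph and of the interventions is never needed to achieve this. A single method, which receives neither, attains the oracle target risk for every causal structure for which some method tailored to that structure does. If the label has a child, this method either returns the exact target distribution or correctly reports that it is not identifiable.

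## 1 Introduction

Domain adaptation is impossible without a link between source and target. Structural causal models (SCMs) supply one: the environments share a causal graph, and interventions replace the mechanisms of some variables. Covariate shift and label shift are the two simplest examples.

Chen and Bühlmann (2021) used linear SCMs to compare DA methods, and found that the best method changes with the causal structure. Domain invariant projection helps in anticausal problems and can hurt in causal ones. Interventions on the label call for a different method. For mixed problems, where the label has both causes and effects among the covariates, their methods must be told which covariates are which. They name the amount of causal information needed for DA as a main motivation. They leave open the general mixed problem, nonlinear models, and the number of target labels needed.

Two questions lie behind these problems. For which graphs and intervention sets can the target predictor be recovered at all? And how much of that structure must the statistician know?

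**Our contributions:** We settle both questions for a discrete label and generic nonparametric mechanisms. First, Theorem 2 gives a necessary and sufficient graphical condition, valid for every graph and every intervention set. It divides DA problems into three types, for which excess risk $\eta$ requires respectively zero, $\Theta(\log(1/\eta))$ and $\Omega(1/\eta)$ target labels. Second, Theorem 4 gives one method that solves all problems of the first type from a single source, without any causal input. Causal knowledge is needed only to trust its output, and only when the source distribution allows the label to have no children. These are identification results. We prove consistency from finite samples, but we do not give convergence rates or an efficient algorithm.

Section 2 reviews earlier work. Section 3 introduces the model, the key nodes, the method and some examples. Section 4 states the guarantees, and the appendices contain the proofs.

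## 2 Related work

**Theoretical DA frameworks:** The role of the causal direction was pointed out by Schölkopf et al. (2012). Transportability theory (Pearl and Bareinboim, 2014; Correa and Bareinboim, 2019) takes the graph and the intervention set as given, and asks for identification in *every* compatible model. Even label shift (Lipton et al., 2018) is not identifiable in that sense, because the class-conditional distributions may coincide. We ask for generic identification, which admits the rank conditions on which label shift methods rely.

Sparse joint shift (Chen et al., 2022; Tasche, 2023) is an important sufficient condition. It requires some covariates to have an invariant distribution given the label and all remaining covariates. Under a sparsity assumption, Chen et al. (2022) allow the shifted covariates to be unknown. Goddard and Xiang (2026) use invariant children of the label to recover its target distribution given a subset of the covariates. Ng et al. (2025) treat mixed graphs, even over latent variables, but assume many sources and low-dimensional changes. These results are the closest to ours, and all of them give sufficient conditions.

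**Previous DA methods:** Rojas-Carulla et al. (2018) and Magliacane et al. (2018) look for subsets of covariates with an invariant predictor, which is in general not the optimal one in the target. Zhang et al. (2020) treat DA as inference on a graph learned from several sources. Wu et al. (2023) analyze conditionally invariant components and label flipping. Ha and Chen (2025) and Kostin et al. (2026) resolve uncertainty about the causal structure by using labeled target data.

**Models with a hidden variable:** In the target, the label is a hidden variable. Three conditionally independent views identify such a variable up to relabeling (Kruskal, 1977; Allman et al., 2009). Allman et al. (2015) classify small binary networks and ask for general graphical rules. Stanghellini and Vantaggi (2013) and Alexandr et al. (2024) study local identification and dimension for undirected models. In our problem some mechanisms are known from the source, but neither the graph nor the set of those mechanisms is given. Classical tools are credited where we use them.

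## 3 Preliminaries and problem setup

### 3.1 Background on structural causal models

The covariates are $X\in[0,1]^d$ and the label is $Y\in\{1,\dots,K\}$ with $K\ge2$. Let $G$ be a directed acyclic graph (DAG) on the nodes $1,\dots,d,Y$, in which $Y$ is not isolated. The *family* of a node $v$ is $F_v=\{v\}\cup\mathrm{pa}(v)$. For a set $A$ of nodes, $x_A$ denotes the covariates in $A$.

A *mechanism* for $v$ is a continuous, strictly positive conditional density of $v$ given its parents. By the quantile transform, it corresponds to a structural equation with independent noise. No additivity or functional form is assumed. We write $\mathcal M(G)$ for the set of densities that are products of mechanisms, one for each node.

We use two standard facts. Two DAGs are Markov equivalent if and only if they have the same adjacencies and v-structures (Verma and Pearl, 1990), and then they have the same set $\mathcal M(G)$. If $p\in\mathcal M(G)$ is faithful to $G$, then the DAGs $G'$ with the fewest edges subject to $p\in\mathcal M(G')$ are exactly those equivalent to $G$ (Raskutti and Uhler, 2018).

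### 3.2 Domain adaptation problem setup

Let $S$ be the set of intervened nodes. It may contain $Y$. The source and target densities are
$$p=\prod_v g_v,\qquad q=\prod_v f_v,\qquad f_v=g_v\ \text{ for } v\notin S .$$
The parameter $\theta$ lists two mechanisms for each $v\in S$ and one for each other node. We observe $p$ and the covariate marginal $q_X$. Under squared loss for the one-hot label, the oracle target predictor is $q(y\mid x)$, and the excess risk is the squared $L^2(q_X)$ distance to it.

A statistician who is told $G$ and $S$ knows that $q$ lies in
$$\mathcal Q(\theta)=\{q'\in\mathcal M(G):\ q'_X=q_X,\ \ q' \text{ has mechanism } g_v \text{ at every } v\notin S\}.$$
We call $\theta$ *adaptable* if $\mathcal Q(\theta)=\{q\}$. A *relabeling* of $q$ is a density $q(x,\sigma(y))$, where $\sigma$ is a permutation.

### 3.3 Key nodes and the DA method

Let $L$ consist of $Y$ and its children. These are the nodes whose families contain $Y$. A *maximal family* is one that is maximal under inclusion among these families. Two nodes of $L$ *cross* if neither family contains the other. This defines an undirected graph on $L$.

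Distinct maximal families cross, so their nodes lie in a single connected component of this graph. We call it the *top component* $C$. The *key nodes* of $G$ are
$$\mathrm{Key}(G)=\begin{cases}L&\text{if } C \text{ contains three pairwise crossing nodes (a triangle)},\\ C&\text{otherwise.}\end{cases}$$
They can be computed in time $O(d^3)$.

- **Invariant key matching (IKM).** The input is $(p,q_X)$. Consider the DAGs $G'$ with the fewest edges subject to $p\in\mathcal M(G')$, and keep those in which $Y$ has a child. A density $q'$ is a *match* if, for some kept $G'$ and some $u\in\mathrm{Key}(G')$,
$$q'\in\mathcal M(G'),\qquad q'_X=q_X,\qquad q' \text{ and } p \text{ have the same } G'\text{-mechanism at } u. \tag{1}$$
If a match exists, return $q'(y\mid x)$ for any match. Otherwise return $p(y\mid x)$.

### 3.4 Simple motivating examples

**Example 1: key nodes of small graphs.** The first three rows are the causal, anticausal and mixed settings of Chen and Bühlmann (2021, Figure 1).

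| Graph | Triangle in $C$ | Key nodes |
|---|---|---|
| $X_1\to Y\leftarrow X_2$ | no | $Y$ |
| $X_1\leftarrow Y\to X_2$ | no | $X_1,X_2$ |
| $X_1\to Y\to X_2$ | no | $Y,X_2$ |
| $Y\to X_1,X_2,X_3$ | yes | $Y,X_1,X_2,X_3$ |
| $Y\to X_1,X_2,X_3$ and $X_1\to X_2\to X_3$ | no | $X_1,X_2,X_3$ |
| $Y\to X_1,X_2,X_3$ and $X_1\leftarrow X_2\to X_3$ | no | $X_1,X_3$ |

**Example 2: one upstream invariant mechanism.** In the fifth graph, let every node except $X_1$ be intervened on. Sparse joint shift fails, and there are no three conditionally independent views. Nevertheless, the whole target distribution turns out to be identifiable. The sixth graph is Markov equivalent to the fifth, and there the invariance of the upstream child $X_2$ is not enough.

**Example 3: a parametric model in which the graph is needed.** Consider a regression problem with source $X\sim\mathcal N(0,1)$ and $Y=X+\varepsilon$, where $\varepsilon\sim\mathcal N(0,1)$. A mean shift at $X$ produces the target marginal $\mathcal N(1,1)$. The oracle predictor is $x$ if $X\to Y$, and $x-1$ if $Y\to X$. Each problem can be solved given its graph, but no method solves both.

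Example 3 shows what has to be excluded. IKM tries many wrong graphs and wrong invariances, and any one of them might fit the data and give a wrong answer.

## 4 Domain adaptation with theoretical guarantees

### 4.1 Generic mechanisms

Fix a covariate $j$ and $t\in[0,1]$. Take all mechanisms in $\theta$ whose family contains $j$, and set $x_j=t$. We call the resulting list of functions the *slice* $\theta_j[t]$.

Let $\mathcal S_j$ be the affine space of all lists of continuous real functions of the same arguments, such that each entry belonging to a node $v\ne j$ has total mass one in the variable $v$. We regard a list as one function $h$ on the disjoint union $\Omega_j$ of the domains. A *polynomial functional* is a finite sum
$$\Phi(h)=\sum_{k=0}^N\int h(\omega_1)\cdots h(\omega_k)\,d\mu_k(\omega_1,\dots,\omega_k),$$
where $\mu_k$ is a finite signed measure on $\Omega_j^k$. Point evaluations, marginal densities, and their sums and products are examples.

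**Assumption 1.**

(i) For each $j$, a polynomial functional that vanishes at $\theta_j[t]$ for all $t$ in some nondegenerate interval vanishes on all of $\mathcal S_j$.

(ii) The source density $p$ is faithful to $G$.

(iii) $q(Y=y)\ne p(Y=z)$ whenever $y\ne z$.

Part (i) is a polynomial version of the completeness condition of instrumental variable regression (Newey and Powell, 2003). For instance, it implies that $\int m(x_v)f_v(x_v\mid x_j)\,dx_v=0$ for all $x_j$ only if $m=0$. Part (iii) is used only to fix a relabeling by means of the class frequencies.

For $s\in\{0,1,\dots,\infty\}$, let $\Theta^s(G,S)$ be the set of parameters with $C^s$ mechanisms, in the $C^s$ topology. It is a Baire space. A subset is *residual* if it contains a countable intersection of dense open sets.

**Proposition 1.** *For all $G$, $S$ and $s$, Assumption 1 holds on a residual subset of $\Theta^s(G,S)$.*

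Appendix A.1 gives the proof. Related genericity results are due to Andrews (2017) for completeness and to Boeken et al. (2024) for faithfulness.

### 4.2 Domain adaptation with known causal structure

**Theorem 2.** *Under Assumption 1, exactly one of the following holds.*

*(a) Some key node is not in $S$. Then $\mathcal Q(\theta)=\{q\}$.*

*(b) All key nodes are in $S$, and $C$ contains a triangle. Then $\mathcal Q(\theta)$ consists of the $K!$ distinct relabelings of $q$.*

*(c) All key nodes are in $S$, and $C$ contains no triangle. Then $\mathcal Q(\theta)$ contains a smooth curve through $q$ with nonzero derivative.*

*In cases (b) and (c), no function of $(p,q_X)$ equals $q$ on a residual subset of $\Theta^s(G,S)$.*

Theorem 2 is proved in Appendix C.1. It shows that one invariant mechanism is enough if it is a key node, although every other mechanism may change. Invariant mechanisms at the other nodes never suffice, however many there are. The last statement shows that the negative cases cannot be repaired by choosing a different genericity assumption.

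Case (b) describes label flipping. The unlabeled data then determine the classes exactly, and only their names are lost.

**Corollary 3.** *Let Assumption 1 hold. Suppose that $G,S,p,q_X$ are known and that $n$ labeled target points are observed. As $n\to\infty$, the minimax expected excess risk over $\mathcal Q(\theta)$ is $0$ in case (a), $e^{-\Theta(n)}$ in case (b), and $\Omega(1/n)$ in case (c). The constants depend on $\theta$.*

### 4.3 Domain adaptation with unknown causal structure

**Theorem 4.** *Let $G$ and $S$ be arbitrary, and let Assumption 1 hold.*

*(a) If $Y$ has a child in $G$, then every match equals $q$. If $Y$ has no child, then every match has the conditional $p(y\mid x)$.*

*(b) If $\theta$ is adaptable, then IKM returns $q(y\mid x)$. If moreover $Y$ has a child, then a match exists.*

*Consequently, if some method tailored to $(G,S)$ returns the oracle predictor on a residual subset of $\Theta^s(G,S)$, then so does IKM.*

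Theorem 4 is proved in Appendix C.2. Part (a) does not assume that the problem is adaptable. So when $Y$ has a child, a match certifies that the output is correct, and the absence of a match certifies that full causal knowledge would not have identified $q$.

Whether $Y$ has a child in every equivalent DAG can be read from $p$. If so, the certificate needs no causal input. The exception cannot be avoided: when $Y$ has no child, changing its mechanism leaves $q_X$ unchanged.

For finite samples, suppose we know $c_0$ such that all mechanisms are $c_0$-Lipschitz and at least $1/c_0$. Call a product of such mechanisms *regular*.

- **IKM-finite.** Let $\hat p$ and $\hat q_X$ be histograms from $n$ points each, with bin width of order $n^{-1/(d+2)}$. Call two functions close if their supremum distance is at most $1/\log n$. Consider the DAGs with the fewest edges that admit a regular density close to $\hat p$, and keep those in which $Y$ has a child. Search for regular $p',q'$ on a kept DAG that share the mechanism of a key node, with $p'$ close to $\hat p$ and $q'_X$ close to $\hat q_X$. Return $q'(y\mid x)$ for any solution, and $\hat p(y\mid x)$ if there is none.

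**Corollary 5.** *If $p$ and $q$ are regular, Assumption 1 holds and $\theta$ is adaptable, then the excess target risk of IKM-finite tends to zero in probability.*

Both corollaries are proved in Appendix C.3.

## 5 Discussion

For generic nonparametric classification problems, the causal structure decides whether DA is possible, but it need not be known in order to adapt. Example 3 shows that this conclusion fails in some parametric families, so our results complement the linear theory and do not contain it.

Three limitations remain. The label is discrete and there are no hidden confounders. Assumption 1 is qualitative, and rates would require a quantitative version of it. Finally, IKM is an exhaustive search, and we do not know whether a match can be found efficiently.

## Appendix A. Proofs related to Assumption 1

### A.1 Proof of Proposition 1

**Part (i).** Fix $j$. Let $\mathcal S_j^D\subset\mathcal S_j$ be the finite-dimensional affine space of lists that are polynomials of degree at most $D$ in each covariate. The union over $D$ is dense in $\mathcal S_j$: approximate by polynomials and subtract the error in total mass. For the same reason, polynomial parameters are dense in $\Theta^s$.

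Fix a countable dense set of polynomial lists. Given $h$ in this set, an integer $N$ and a rational interval $I$, let $\mathcal B$ be the set of $\theta$ for which there is a functional $\Phi$ of degree at most $N$ with
$$\|\mu_k\|\le N\ \text{ for all }k,\qquad \Phi(h)=1,\qquad \Phi(\theta_j[t])=0\ \text{ for }t\in I .$$
These countably many sets cover all failures of (i) at $j$. Each is closed, because bounded sets of measures are weak* sequentially compact.

It remains to show that $\mathcal B$ has empty interior. Let $\theta$ be polynomial, and take $D$ such that $\mathcal S_j^D$ contains $h$ and all slices of $\theta$. Let $e_1,\dots,e_r$ be a basis of the direction space of $\mathcal S_j^D$. Let $\lambda_1,\dots,\lambda_r$ be linearly independent over $\mathbb Q$. Define $\theta^\epsilon$ by
$$\theta^\epsilon_j[t]=\theta_j[t]+\epsilon\sum_{i=1}^r\Big(\exp(\lambda_it)-\int_0^1\exp(\lambda_iu)\,du\Big)e_i ,$$
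leaving the other mechanisms unchanged. This preserves all normalizations, and it preserves positivity for small $\epsilon$.

The $i$-th coordinate of $\theta_j^\epsilon[t]$ is a polynomial in $t$ plus $\epsilon\exp(\lambda_it)$. The functions $t^a\exp(\lambda t)$ are linearly independent on $I$. Hence, for $\epsilon\ne0$, no nonzero polynomial in these coordinates vanishes on $I$. The restriction of $\Phi$ to $\mathcal S_j^D$ is such a polynomial, and it is nonzero because $\Phi(h)=1$. So $\theta^\epsilon\notin\mathcal B$.

**Parts (ii) and (iii).** These require that finitely many identities fail. Each identity is a closed condition and is polynomial along segments in the convex set $\Theta^s$. It therefore fails on a dense open set as soon as it fails at one point.

For (iii), take $f_Y=g_Y$ constant with distinct entries. For (ii), take a positive faithful network on $G$ with binary covariates (Meek, 1995), and spread the two states uniformly over the two halves of $[0,1]$. Approximate its mechanisms boundedly and almost everywhere by smooth ones. A conditional independence that held for all the approximations would hold in the limit. ∎

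### A.2 Substitution and two consequences

From now on Assumption 1 is in force. We use part (i) as follows. Suppose that an identity between polynomial functionals holds for all $x_j$, and that $x_j$ enters only through the slice. Then the identity persists when the slice is replaced by any element of $\mathcal S_j$. We call this *substitution at $j$*. Entries that we do not mention keep their values from a true slice.

For $v\in L$, write $f_{v,y}(x_{F_v})$ for the target mechanism at label $y$. For $A\subset L$, let $f_A$ be the vector with entries $f_{A,y}=\prod_{v\in A}f_{v,y}$. We call $A$ a *chain* if its families are nested. The letter $T$ always denotes a set of nodes containing $Y$.

**Lemma 6.** *(a) Suppose that some $v\in A\subset L$ has $F_v\not\subset T$. Then for each fixed $x_T$ the functions $f_{A,1},\dots,f_{A,K}$ are linearly independent.*

*(b) Fix finite sets $\Gamma_i\subset[0,1]$ for the covariates $i\in T$, an integer $n$, and a countable field $\mathbb F\subset\mathbb R$. For a dense set of choices of $n$-point sets $\Gamma_i$, $i\notin T$, the values on the grid $\prod_i\Gamma_i$ of the functions*
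$$f_{v,y}(x_{F_v}),\qquad v\in L,\quad F_v\not\subset T,\quad (v,y)\ne(Y,K),$$
*are algebraically independent over $\mathbb F$.*

*Proof.* (a) Suppose $\sum_yc_yf_{A,y}=0$. Fix all coordinates except some $j\in F_v\setminus T$. Substitute at $j$ so that, at the fixed point, $f_v$ equals one for label $y$ and zero for the other labels. This gives $c_y=0$.

(b) Suppose that a real polynomial in the listed values vanishes as the chosen points range over an open box. Vary one point of some $\Gamma_j$, $j\notin T$. The values involving this point are distinct evaluations of the slice, and on $\mathcal S_j$ they can be prescribed freely. By substitution, all coefficients of the polynomial with respect to these values vanish on the box. Repeat this for every chosen point. Each listed value involves a chosen point, so the polynomial is zero.

Thus each nonzero polynomial has a closed, nowhere dense zero set. There are countably many polynomials over $\mathbb F$, and Baire's theorem applies. ∎

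## Appendix B. Densities with the same covariate marginal

The aim of this appendix is Lemma 11, which shows that there are no false matches. We first prove that a competitor $q'$ is either a relabeling or is obtained by mixing the classes along two chains. We then show that such mixing changes the mechanism of every key node, in every equivalent graph.

### B.1 Classes can be mixed only along chains

**Lemma 7.** *Let $A=\{v_1,\dots,v_r\}\subset L$ be listed in topological order, with no family contained in $T$. Let $m_1,\dots,m_K$ be continuous functions of $x_T$ such that*
$$\sum_zm_z(x_T)f_{A,z}=\prod_{v\in A}f'_v(x_{F_v}). \tag{2}$$
*Here each $f'_v$ is positive and continuous, and it integrates to one in $x_v$ if $v\ne Y$. Suppose that two of the $m_z$ are not identically zero, or that $A$ is a chain. Then $A$ is a chain, and $m$ depends only on coordinates in $F_{v_1}\cup A$.*

*Proof.* We use induction on $r$. Let $U=\bigcup_{v\in A}F_v$. By Lemma 6(a), $m$ depends only on $x_{T\cap U}$, so we may assume $T\subset U$.

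A *cube* is a grid with two points in each coordinate. Its vertices are divided by parity into even and odd ones. A function that ignores one coordinate has the same product over the even and the odd vertices.

**Step 1: $U$ is one of the families.** This is clear for a chain. Otherwise two of the $m_z$ are not identically zero. The vector $m$ never vanishes and its domain is connected. Hence two entries, say $m_1$ and $m_2$, are both nonzero on some open box.

Suppose that every family misses a covariate of $U$. Choose a cube in $x_U$ whose $T$-coordinates lie in this box. Choose its other coordinates by Lemma 6(b), over the field generated by the values of $m$ on the cube. By (2),
$$\prod_{\xi\text{ even}}\ \sum_zm_z(\xi)f_{A,z}(\xi)=\prod_{\xi\text{ odd}}\ \sum_zm_z(\xi)f_{A,z}(\xi).$$
By algebraic independence, this is a polynomial identity in the values $f_{v,z}(\xi)$. If $Y\in A$, both sides are homogeneous of the same degree in each vector $(f_{Y,z}(\xi))_z$. So the constraint that this vector sums to one can be dropped.

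Now set $f_{v,1}=1$ and $f_{v,z}=0$ for $z\ge3$. Set $f_{v,2}=\lambda\mathbf 1\{x_{F_v}=\xi^0_{F_v}\}$ for one vertex $\xi^0$. Then exactly one side depends on $\lambda$, a contradiction. So $U$ is a family. As it contains $v_r$, it equals $F_{v_r}$.

**Step 2: removing the last block.** Let $k$ be minimal such that $F_{v_{i-1}}=F_{v_i}\setminus\{v_i\}$ for all $k<i\le r$. If $k=1$, then $A$ is a chain and $U=F_{v_1}\cup A$, and we are done.

Otherwise put $B=\{v_k,\dots,v_r\}$, $A'=A\setminus B$ and $P=U\setminus B=F_{v_k}\setminus\{v_k\}$. Every family of $A'$ lies in $P$. None equals $P$, since such a family would contain $v_{k-1}$, hence be $F_{v_{k-1}}$, contradicting the choice of $k$. Also $Y\notin B$. Integrating (2) over $x_B$ gives
$$H(x_P):=\prod_{v\in A'}f'_v=\sum_zf_{A',z}\int m_z(x_T)\,f_{B,z}\,dx_B. \tag{3}$$

Pick $j\in F_{v_1}\setminus T$. Take a cube in the other covariates of $P$, with an arbitrary prescribed vertex $\xi^0$. Each factor of $H$ ignores either $x_j$ or a coordinate of the cube. Hence
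$$\prod_{\xi\text{ even}}H(x_j,\xi)=c\prod_{\xi\text{ odd}}H(x_j,\xi)$$
for all $x_j$, with a constant $c>0$.

Insert the right side of (3) and substitute at $j$. For one label $z$ and all $v\in B$, replace $f_{v,z}$ at $\xi^0$ by an arbitrary continuous density $\rho_v(x_v)$, and leave it unchanged at the other vertices. This is possible because $P\subset F_v$. Only the factor at $\xi^0$ can change, and all other factors are positive. So $\int m_z(\xi^0,x_B)\prod_{v\in B}\rho_v(x_v)\,dx_B$ does not depend on the densities $\rho_v$.

It follows that $m$ does not depend on $x_B$. Then (3) is equation (2) for $A'$. The induction hypothesis and the inclusions $F_{v_{k-1}}\subset P\subset F_{v_k}$ finish the proof. ∎

### B.2 An algebraic lemma

The next lemma handles graphs with at least three maximal families. Its second step is Terracini's tangent space argument, which is standard in work on tensor identifiability (e.g. Chiantini and Ottaviani, 2012).

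**Lemma 8.** *Let $E_1,\dots,E_J$, $J\ge3$, be pairwise incomparable sets of covariates with intersection $E$. Let $\Gamma$ be a grid with $n$ points per coordinate, where $n$ is large enough in terms of $d$ and $K$. On $\Gamma$, let $t_y=\prod_ir_{i,y}(x_{E_i})$ and $t'_y=\prod_ir'_{i,y}(x_{E_i})$ have positive factors and satisfy $\sum_{y=1}^Kt_y=\sum_{y=1}^Kt'_y$. If the values of the $r_{i,y}$ are algebraically independent over $\mathbb Q$, then $t'_y=\sum_zc_{yz}(x_E)\,t_z$ for some functions $c_{yz}$.*

*Proof.* Let $\mathcal L$ be the space of functions $\sum_i\ell_i(x_{E_i})$ on $\Gamma$.

**Step 1: the sum $\sum_yt_y\mathcal L$ is direct.** Directness is the nonvanishing of a minor that is a rational-coefficient polynomial in $r$. So it is enough to find one example. Take all values of $r$ to be independent uniform signs, and equip $\Gamma$ with the uniform measure.

Fix $y\ne z$ and indices $i,l$, possibly equal, and put $\tau=t_yt_z$. Write $x=(\alpha,\beta,\gamma,\delta)$ for the coordinates in $E_i\setminus E_l$, in $E_l\setminus E_i$, in $E_i\cap E_l$, and elsewhere. For fixed $\gamma$, the fourth power of the operator norm of the kernel $\operatorname{avg}_\delta\tau(\alpha,\beta,\gamma,\delta)$ is at most the usual four-cycle average
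$$Z_\gamma=\operatorname{avg}\ \tau(\alpha,\beta,\gamma,\delta_1)\,\tau(\alpha,\beta',\gamma,\delta_2)\,\tau(\alpha',\beta,\gamma,\delta_3)\,\tau(\alpha',\beta',\gamma,\delta_4).$$

Take $k\notin\{i,l\}$. The set $E_k$ contains a $\delta$-coordinate, or both an $\alpha$-coordinate and a $\beta$-coordinate. So in all but a fraction $3/n$ of the terms, the first point differs on $E_k$ from the other three. Such terms have mean zero over the signs $r_{k,y}$.

The average involves $N\ge n$ of these signs, and each changes it by at most $8/N$. By the bounded differences inequality, $Z_\gamma>3/n+\eta$ has probability at most $\exp(-\eta^2n/32)$. Take a union bound over $\gamma,i,l,y,z$ and apply Cauchy–Schwarz in $\gamma$. For large $n$ we obtain signs such that
$$|\langle t_y\,\ell_i(x_{E_i}),\ t_z\,\ell'_l(x_{E_l})\rangle|\le\frac{\|\ell_i\|\,\|\ell'_l\|}{JK}\qquad\text{for all } y\ne z,\ i,\ l,\ \ell_i,\ \ell'_l .$$
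By the ANOVA decomposition, each $\ell\in\mathcal L$ is a sum of $J$ orthogonal functions $\ell_i(x_{E_i})$. Hence $|\langle t_y\ell,t_z\ell'\rangle|\le\|\ell\|\|\ell'\|/K$, while $\|t_y\ell\|=\|\ell\|$. So the sum is direct.

We take $n$ so large that directness also holds on all subgrids with $n-1$ points per coordinate.

**Step 2: $t'_y\mathcal L\subset\sum_zt_z\mathcal L$.** The map $\phi(r)=\sum_yt_y$ is polynomial over $\mathbb Q$. Let $\mathcal V$ be the Zariski closure of its image. Since $r$ is generic over $\mathbb Q$, generic smoothness shows that $\phi(r)$ is a smooth point of $\mathcal V$. Its tangent space is the image of $d\phi_r$, which is $\sum_zt_z\mathcal L$. As $\phi(r')=\phi(r)$, the image of $d\phi_{r'}$ lies in the same tangent space.

**Step 3: localization.** Fix $y$, $i$ and a value $a$ of $x_{E_i}$. By Step 2,
$$t'_y\mathbf 1\{x_{E_i}=a\}=\sum_zt_z\ell_z,\qquad \ell_z\in\mathcal L .$$
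Each point with $x_{E_i}\ne a$ lies in a subgrid of side $n-1$ on which the left side vanishes. By Step 1, every $\ell_z$ vanishes there.

Now take the alternating sum of $\ell_z$ over a cube in $x_{E_i}$ with vertex $a$. It equals the value of $\ell_z$ at $x_{E_i}=a$. It also annihilates every function of $x_{E_l}$, $l\ne i$, so it does not depend on the coordinates outside $E_i$. Hence $\ell_z$ is a constant multiple of $\mathbf 1\{x_{E_i}=a\}$.

Summing over $a$ gives $t'_y=\sum_zc^i_{yz}(x_{E_i})t_z$. By Step 1, $c^i_{yz}$ is the same function for all $i$. It therefore depends only on $x_E$. ∎

### B.3 The form of a competitor

Let $\nu=\prod_{v\notin L}f_v$, so that $q(x,y)=\nu(x)f_{L,y}(x)$.

**Lemma 9.** *Suppose there are at least two maximal families. Let $q'\in\mathcal M(G)$ satisfy $q'_X=q_X$, and suppose that $q'$ is not a relabeling of $q$. Then there are a set $T$ containing no maximal family, and a partition of $\{v\in L:F_v\not\subset T\}$ into two chains, such that each of the two chains $A$ satisfies:*

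*(i) $T\subset F_v\cup A$ for every $v\in A$.*

*(ii) There is a continuous invertible matrix $M(x_T)$, not everywhere diagonal, with*
$$q'(x,y)=\nu(x)\,(Mf_A)_y\,(M^{-\top}f_{L\setminus A})_y,\qquad M^{-\top}f_{L\setminus A}>0. \tag{4}$$

*Proof.* Let $f'_v$ be the mechanisms of $q'$. Those outside $L$ are determined by $q_X$. Hence $\sum_yf'_{L,y}=\sum_yf_{L,y}$.

**At least three maximal families.** We show that this case cannot occur. Choose a large grid by Lemma 6(b), with no coordinates fixed in advance. If $Y$ has no parents, include the constants $f_{Y,y}$ in $\mathbb F$. Absorb each non-maximal mechanism into a maximal one. If $F_Y$ is maximal, multiply both sums by a positive function of $x_{F_Y}$ whose grid values are new algebraically independent numbers. This removes the relation $\sum_yf_{Y,y}=1$, and Lemma 8 applies.

Let $T$ be the intersection of the maximal families. The determinant of $f_{L,1},\dots,f_{L,K},f'_{L,y}$ at $K+1$ points with a common $x_T$ vanishes on a dense set of grids, hence always. By Lemma 6(a) and Cramer's rule,
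$$f'_{L,y}=\sum_zc_{yz}(x_T)f_{L,z}$$
with continuous coefficients.

Move the mechanisms whose families lie in $T$ into the coefficients. The remaining nodes do not form a chain, so Lemma 7 gives $f'_{L,y}=c_y(x_T)f_{L,\sigma(y)}$ for some map $\sigma$. Summing over $y$ and using Lemma 6(a), we find that $\sigma$ is onto and $c_y=1$. So $q'$ is a relabeling, contrary to assumption.

**Exactly two maximal families $E_1,E_2$.** Call $T\subset E_1\cap E_2$ *admissible* if there are a partition $L=L_1\sqcup L_2$, with the node of $E_i$ in $L_i$, and a continuous invertible $M(x_T)$ such that
$$f'_{L_1}=Mf_{L_1},\qquad f'_{L_2}=M^{-\top}f_{L_2}.$$

The set $T=E_1\cap E_2$ is admissible, with $L_1=\{v\in L:F_v\subset E_1\}$. Indeed, for fixed $x_T$, the equation $f_{L_1}^\top f_{L_2}=f_{L_1}'^{\top}f'_{L_2}$ gives two factorizations of a kernel in $(x_{E_1\setminus T},x_{E_2\setminus T})$. This kernel has rank $K$ by Lemma 6(a). So the factorizations differ by a unique invertible matrix, which is continuous by Cramer's rule.

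Take a minimal admissible $T$, and let $A_i=\{v\in L_i:F_v\not\subset T\}$. A node whose family lies in $T$ can be moved to the other part, at the cost of multiplying $M$ on both sides by positive diagonal matrices depending on $x_T$. So we may assume $L_1=A_1$.

If each row of $M$ had only one entry that is not identically zero, then $q'$ would be a relabeling. Hence some row has two such entries, and Lemma 7 shows that $A_1$ is a chain. Let $v_1$ be its first node. Lemma 7 now applies to every row, so $M$ depends only on $T\cap(F_{v_1}\cup A_1)$. Minimality of $T$ gives (i), and (ii) holds by construction. The argument for $A_2$ is symmetric. ∎

### B.4 Passing to an equivalent graph

Let $G'$ be Markov equivalent to $G$. Let $W\ni Y$ be the family of a node $w$ in $G'$, and let $v(W)$ be the last node of $W$ in a fixed topological order of $G$. Part (a) below is a form of the invariance of characteristic imsets (Hemmecke et al., 2012).

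**Lemma 10.** *(a) $W\subset F_{v(W)}$. In particular, $G$ and $G'$ have the same maximal families.*

*Now let $T$ and the two chains be as in Lemma 9.*

*(b) If $W\not\subset T$, then $v=v(W)$ lies in one of the chains $A$, and every $t\in(F_v\cup A)\setminus W$ is a child in $G'$ of every node of $W$.*

*(c) The top component of $G'$ has no triangle, and none of its families is contained in $T$.*

*Proof.* (a) It suffices to show that $v=v(W)$ is adjacent to all other nodes of $W$. This is clear if $v=w$. Otherwise $v\to w$ in $G'$ and $w\to v$ in $G$. So $s\to w\leftarrow v$ is not a v-structure for any other $s\in W$, and $s$ is adjacent to $v$. The second claim follows by exchanging $G$ and $G'$.

(b) By (a), $F_v\not\subset T$, so $v$ lies in a chain $A$. The node $t$ is either a later member of $A$, in which case $W\subset F_t$, or a parent of $v$ in $G$. So whenever $t$ is not adjacent to some $s\in W$, both graphs contain the v-structure $t\to v\leftarrow s$.

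This is impossible for $s=w$, because $G'$ has no edge $w\to v$. So $t$ is adjacent to $w$. Since $t\notin W$, we have $w\to t$ in $G'$. Thus $t$ comes after all of $W$ in $G'$. This excludes the edge $t\to v$ in $G'$, so $t$ is adjacent to every node of $W$.

(c) Let $W,v,A$ be as in (b), and let $W_1\subset F_v\cup A$ be the $G'$-family of a node $w_1$. Suppose there is $t\in W_1\setminus W$. Then $w_1$ is $t$ or a child of $t$, so it comes after all of $W$ in $G'$. Applying (b) to $w_1$ gives $W\subset W_1$. Hence $W_1$ and $W$ are always comparable.

By Lemma 9(i), this applies to every $W_1\subset T$. It also applies when $v(W_1)\in A$ is not later than $v$. So the $G'$-families that contain $Y$ and are not contained in $T$ form two chains, and none of them crosses a family contained in $T$. They include the maximal families, and hence the whole top component. ∎

### B.5 There are no false matches

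**Lemma 11.** *Let $G'$ be equivalent to $G$, let $Y$ have a child in $G'$, and let $q'$ satisfy (1) for some $u\in\mathrm{Key}(G')$. If $Y$ has a child in $G$, then $q'=q$. Otherwise $q'(y\mid x)=p(y\mid x)$.*

*Proof.* We have $q'\in\mathcal M(G)$. Let $W$ be the family of $u$ in $G'$, and put $v=v(W)$.

**Case 1: one maximal family.** By Lemma 10(a), this family is $W=F_v$. Since $Y$ has a child in $G'$, we have $u\ne Y$. For each density in $\mathcal M(G)$, the conditional of $Y$ given $X$ depends only on $x_W$.

By (1), $q'(x_W,y)=c_y\,p(x_W,y)$, where $c_y$ does not depend on $x_u$. Write $q(x_W,y)=f_{v,y}\alpha_y$ and $p(x_W,y)=g_{v,y}\beta_y$. The positive factors $\alpha_y,\beta_y$ involve only the mechanisms of other nodes. Equality of the covariate marginals gives
$$\sum_y\big(f_{v,y}\,\alpha_y-c_y\,g_{v,y}\,\beta_y\big)=0 .$$
Substitute at $u$ so that, at a given point, both $f_v$ and $g_v$ equal one for label $y$ and zero for the other labels. This yields $\alpha_y=c_y\beta_y$, so $q'(x_W,y)=g_{v,y}\alpha_y$.

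If $Y$ has no child in $G$, then $v=Y$ and $\alpha_y=q(x_W)$. Hence $q'(y\mid x)=p(y\mid x)$.

Otherwise $v\ne Y$. If $v$ were in $S$, we could repeat the substitution with $g_v$ equal to zero for all labels, and obtain $\alpha_y=0$. So $v\notin S$, and $q'=q$.

**Case 2: at least two maximal families.** Here $Y$ has a child in $G$. Suppose first that $q'$ is not a relabeling, and apply Lemma 9. By Lemma 10(c), $u$ lies in the top component of $G'$, and $W\not\subset T$. Let $A$ be the chain containing $v$, and let $M$ be as in (4).

Choose $j\in W\setminus T$, labels $y\ne z$, and a point $\xi$ with $M_{yz}(\xi)\ne0$. Choose relatively open intervals $O_t\ni\xi_t$, for the covariates $t\in T$, such that $M_{yz}$ has constant nonzero sign on their product $O$.

Let $\Phi$ and $\Phi'$ be the marginals of $p$ and $q'$ on $W$, evaluated at $(x_j,\xi_{W\setminus j})$ and label $y$. Let $\Psi$ and $\Psi'$ be the marginals on $W\setminus\{u\}$ at the same arguments. Since $M$ does not depend on $x_j$, formula (4) shows that all four are polynomial functionals of the slice at $j$. If $u=j$, then $\Psi$ and $\Psi'$ are positive constants. Condition (1) gives
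$$\Phi'\Psi=\Phi\Psi'. \tag{5}$$

We construct a substitution that makes label $y$ impossible at $\xi_W$ in the source, but not in the competitor. Put $Z=(T\cap F_v)\setminus W$. Starting from $\theta_j[\xi_j]$, make the following changes in both source and target.

1. For each $t\in A\cap T$ later than $v$, replace the mechanism of $t$ by a density in $x_t$ that is positive exactly on $O_t$. This is allowed because $j\in F_v\subset F_t$.

2. Replace the mechanism of $v$ by a nonnegative function whose zero set is exactly
$$\Lambda=\{x_{W\setminus j}=\xi_{W\setminus j}\}\cap\big(\{\text{label}\ne z\}\cup\Lambda_0\big).$$
Here $\Lambda_0=\{x_t\notin O_t\text{ for some }t\in Z\}$ if $v\ne Y$, and $\Lambda_0=\emptyset$ if $v=Y$. The set $\Lambda$ is closed. If $v\ne j$, the function can be normalized, because $\Lambda$ is confined to $x_v=\xi_v$ when $v$ is a covariate, and to labels other than $z$ when $v=Y$.

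3. If $v=Y$, then $j$ and all $t\in Z$ are parents of $Y$. By Lemma 10(b), each $t\in Z$ is adjacent to $j$. If $j\to t$ in $G$, replace the mechanism of $t$ by a density positive exactly on $O_t$. If $t\to j$, multiply the mechanism of $j$ by such a function of $x_t$.

By change 2, $\Phi=0$.

Next, $\Psi>0$. For $u=j$ it is a positive constant. For $u=Y$, its nonnegative integrand is positive at $\xi$ with label $z$. For any other $u$, the integrand is positive at label $y$ and any point that differs from $\xi$ only in $x_u$.

Finally, (4) and change 2 give
$$\Phi'=\int M_{yz}(x_T)\;\nu\,f_{A,z}\;(M^{-\top}f_{L\setminus A})_y\;dx_{W^c},$$
with the substituted mechanisms. The last factor is unchanged, so it is positive. The factor $\nu f_{A,z}$ is nonnegative, and positive at $\xi$. By Lemma 9(i), every node of $T\setminus W$ lies in $Z$ or is a later member of $A$. So $\nu f_{A,z}$ vanishes unless $x_T\in O$. Hence $\Phi'\ne0$, which contradicts (5).

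Therefore $q'(x,y)=q(x,\sigma(y))$ for a permutation $\sigma$. Suppose $z=\sigma(y)\ne y$ for some $y$. If $W=\{Y\}$, then (1) contradicts Assumption 1(iii). Otherwise choose a covariate $j\in W$ and any $\xi$, and make change 2 alone with $Z=\emptyset$. Again $\Phi=0$ and $\Psi>0$. Now $\Phi'$ is the substituted target marginal at label $z$, which is positive. This contradicts (5), so $q'=q$. ∎

## Appendix C. Proofs of the main results

### C.1 Proof of Theorem 2

**Case (a).** If $Y$ has no child, it is the only key node. Every $q'\in\mathcal Q(\theta)$ then equals $q_Xg_Y=q$. If $Y$ has a child, every $q'\in\mathcal Q(\theta)$ satisfies (1) with $G'=G$, and Lemma 11 applies.

**Case (b).** Here $L\subset S$, so every relabeling lies in $\mathcal Q(\theta)$. The relabelings are distinct by Lemma 6(a). There are at least two maximal families, since otherwise $C$ would be a single node. Any further element of $\mathcal Q(\theta)$ would exclude a triangle, by Lemma 9 and Lemma 10(c).

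**Case (c).** Let $w\in L\setminus C$. Its family is comparable with every family of $C$. The set of $v\in C$ with $F_w\subset F_v$ contains a node with a maximal family, and it is closed under crossing. So it is all of $C$.

Consequently $D=\operatorname{diag}(f_{L\setminus C})$ depends only on covariates that are parents of every node of $C$. If $Y\in C$, then $L=C$ and $D=I$.

As $C$ has no triangle, Dilworth's theorem (1950) splits it into two chains $A$ and $B$. We let $A$ contain a node with a maximal family, and $B$ may be empty. Put $e=(1,-1,0,\dots,0)^\top$ and
$$M=I-\epsilon D^{-1}ee^\top,\qquad q_\epsilon(x,y)=\nu(x)\,D_{yy}\,(Mf_A)_y\,(M^{-1}f_B)_y .$$
We have $M^\top D=DM$. Hence $\sum_yq_\epsilon(x,y)=\nu f_A^\top Df_B=q_X(x)$.

We next factorize $Mf_A$, as in Kuhn's (1953) theorem on strategies with perfect recall. List $A$ as $v_1,\dots,v_r$, and put $H_i=Mf_{\{v_1,\dots,v_i\}}$. Then $H_0=M\mathbf 1=\mathbf 1$. For small $\epsilon$, each $H_i$ is positive and depends only on $x_{F_{v_i}}$.

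If $v_i\ne Y$, then $\int H_i\,dx_{v_i}=H_{i-1}$. If $v_i=Y$, then $i=1$ and $M$ is symmetric, so the entries of $H_1$ sum to one. Thus the entrywise ratios $H_i/H_{i-1}$ are mechanisms, and their product is $Mf_A$. The same holds for $M^{-1}f_B$. Only mechanisms in $C\subset S$ have changed, so $q_\epsilon\in\mathcal Q(\theta)$.

The derivative of $q_\epsilon(x,1)$ at $\epsilon=0$ is $\nu\,(f_{A,2}f_{B,1}-f_{A,1}f_{B,2})$. Suppose it vanishes identically. The maximal family in $A$ contains a covariate, because $Y$ is not isolated. Substitute at this covariate so that, at some point, the corresponding mechanism equals one for label 1 and zero for the other labels. The first term then vanishes and the second does not, a contradiction.

**The last statement.** In both cases we exhibit a homeomorphism $\pi$ between nonempty open subsets of $\Theta^s(G,S)$ that preserves $(p,q_X)$ and changes $q$.

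In case (b), exchange two labels in the target mechanisms. In case (c), use the construction above for a small fixed $\epsilon\ne0$. It is defined on the open set where $M$ is invertible and the $H_i$ of both chains are positive. Its inverse is the same construction with $M$ and $M^{-1}$ exchanged. In each case, restrict to the open set where $q$ changes. This set is nonempty by Proposition 1 and the arguments above.

Every residual set contains both $\theta$ and $\pi(\theta)$ for some $\theta$. No function of $(p,q_X)$ is correct at both. ∎

### C.2 Proof of Theorem 4

By faithfulness, the sparsest DAGs for $p$ are exactly those equivalent to $G$. So part (a) is Lemma 11.

Let $\theta$ be adaptable. By Theorem 2, some key node of $G$ is not in $S$. If $Y$ has a child, then $q$ is a match, and by (a) it is the only one. If $Y$ has no child, then $Y\notin S$, so $q(y\mid x)=p(y\mid x)$. IKM returns this conditional whether or not a match exists. This proves (b).

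Finally, suppose that some method is correct on a residual subset of $\Theta^s(G,S)$. By the last statement of Theorem 2, $(G,S)$ is in case (a) of that theorem. So IKM is correct wherever Assumption 1 holds, and this set is residual by Proposition 1. ∎

### C.3 Proofs of Corollaries 3 and 5

**Corollary 3.** Case (a) is immediate. In case (b) there are finitely many distinct candidates, so maximum likelihood selects the wrong one with exponentially small probability. Their likelihood ratios are bounded, so every test between two of them has worst-case error at least $e^{-O(n)}$. This gives the matching lower bound.

In case (c), $\chi^2(q_\epsilon\,\|\,q)=O(\epsilon^2)$. The squared $L^2(q_X)$ distance between the two conditionals is at least a constant times $\epsilon^2$ for small $\epsilon$. Le Cam's two-point bound with $\epsilon=n^{-1/2}$ gives the claim. ∎

**Corollary 5.** With probability tending to one, $\hat p$ is close to $p$ and $\hat q_X$ is close to $q_X$. We work on this event. By the Arzelà–Ascoli theorem, the regular densities on each DAG form a compact set. So for large $n$, only DAGs with $p\in\mathcal M(G')$ admit a regular density close to $\hat p$. The graph $G$ is one of them. Hence the sparsest ones include $G$ and are equivalent to it.

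By compactness, any sequence of solutions has a subsequence converging uniformly to a match. By Theorem 4, every match has the conditional $q(y\mid x)$. So the conditionals of all solutions converge uniformly to it.

If $Y$ has a child, then $(p,q)$ is itself a solution. If not, the fallback $\hat p(y\mid x)$ also converges uniformly to $p(y\mid x)=q(y\mid x)$. ∎
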